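\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Conformal Risk Control under Martingale Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal methods control risk on non-exchangeable data up to a penalty that grows as the distribution moves. We show that only the \emph{predictable} part of this movement has to be paid for. We add to non-exchangeable conformal risk control an audit based on the oldest and the newest calibration points. The resulting deterministic rule controls any bounded monotone loss in finite samples, with no penalty, whenever the distribution evolves as a martingale, at any speed and with jumps of any size. Without the audit, the risk on such data can be arbitrarily close to its maximum. For general data, the penalty compares only prefixes of the original and swapped sequences. When the drift is mild, the audit has no first-order effect on the output, and no rule with this property has asymptotically smaller penalty coefficients. With exponential weights, the audited rule tracks slow martingale drift with asymptotically minimax mean squared error, including the constant, even against rules with no validity guarantee.
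\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} and conformal risk control \citep[CRC]{crc} calibrate a black-box model so that its expected loss on a test point is at most a chosen level $\alpha$. Both need \textbf{exchangeable} data. Building on \citet{barber2023}, \citet{farinhas} introduced non-exchangeable conformal risk control (non-X CRC), which weights the calibration points and applies to any data. Its guarantee is $\alpha$ plus a total variation penalty.

That penalty is unknown to the user, and it is small only if the distribution has barely moved over the points that carry weight. Some penalty is unavoidable, since the test point may be systematically harder than everything seen before. Much drift, however, has no preferred direction: topics gain and lose popularity, and users come and go. Given the present distribution, the best forecast of the next one is then the present one. We ask whether risk can be controlled exactly under such \textbf{unpredictable drift}, without any bound on its size, and what this costs. Our contributions are:
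\begin{itemize}
\item We show that weights alone cannot do it (Proposition~\ref{prop:fail}), and we propose \textbf{audited CRC}, which can (Theorem~\ref{thm:valid}). For arbitrary data, each distance in its penalty is at most the corresponding distance of \citet{farinhas}; see Table~\ref{tab}.
\item We prove that under mild drift audited CRC agrees with non-X CRC to first order (Theorem~\ref{thm:free}). The coefficients in its penalty are asymptotically the smallest that are compatible with such agreement (Theorem~\ref{thm:needed}).
\item We find the minimax error of tracking a risk level under slow martingale drift, with its sharp constant. Audited CRC with exponential weights attains it (Theorem~\ref{thm:minimax}).
\end{itemize}

We formalize unpredictable drift by a classical condition \citep{kallenberg,berti}. Write $Z_i=(X_i,Y_i)$ and $Z_{1:k}=(Z_1,\dots,Z_k)$, which is empty for $k\le 0$.

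\begin{definition}[\textbf{Martingale drift}]\label{def:mart}
A sequence $Z=Z_{1:n+1}$ has martingale drift, or is conditionally identically distributed, if for every $i$ the points $Z_i,Z_{i+1},\dots,Z_{n+1}$ have the same conditional law given $Z_{1:i-1}$. Equivalently, the predictive laws $\PP(Z_i\in\cdot\mid Z_{1:i-1})$ form a martingale.
\end{definition}

An infinite sequence is exchangeable if and only if it is stationary and has martingale drift \citep{kallenberg}. Our results thus show that the stationarity half of the usual assumption can be dropped at no first-order cost.

\begin{table}[t]
\centering\small
\caption{Finite-sample guarantees for the next point. The sequence $Z^i$ is $Z$ with $Z_i$ and $Z_{n+1}$ interchanged.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & No penalty for & Distance charged to point $i$ & Loss\\
\midrule
\citet{barber2023} & exchangeable data & $\dtv(Z,Z^i)$ & miscoverage\\
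\citet{farinhas} & exchangeable data & $\dtv(Z,Z^i)$ & monotone\\
\citet{barberpan} & exchangeable data & switch coefficient & miscoverage\\
\textbf{This paper} & any martingale drift & $\dtv(Z_{1:i},Z^i_{1:i})$ & monotone\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Conformal risk control}

The data lie in a standard Borel space. The points $Z_{1:n}$ are used for calibration, $Z_{n+1}$ is the test point, and $\alpha\in(0,1)$ is fixed. Prediction sets are indexed by $\lambda\in\Lambda=[\lmin,\lmax]\subseteq[-\infty,\infty]$. The loss $L(\lambda;z)\in[0,1]$ is measurable in $z$, and nonincreasing and right-continuous in $\lambda$. Other bounded ranges follow by rescaling. We write $L_i(\lambda)=L(\lambda;Z_i)$.

We assume $L(\lmax;z)=0$ and call the choice $\lmax$ \emph{abstaining}; such an option can always be appended. We set $\inf\emptyset=\lmax$. The basic example is the miscoverage loss $\one\{z>\lambda\}$ of a real score $z$. A \emph{rule} maps $Z_{1:n}$ to a threshold $\hat\lambda$, and its \emph{risk} is $\E[L_{n+1}(\hat\lambda)]$. In our lower bounds, rules may be randomized.

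\subsection{Non-exchangeable conformal risk control}

Take fixed weights $w_i\in[0,1]$ with sum $N_w$, and let $\hat R_w=N_w^{-1}\sum_i w_iL_i$. Non-X CRC returns
\begin{equation}\label{eq:nonx}
\hat\lambda_w=\inf\Big\{\lambda:\ \hat R_w(\lambda)\le\alpha-\frac{1-\alpha}{N_w}\Big\},
\end{equation}
and standard CRC is the case $w_i\equiv1$. \citet[Theorem 1]{farinhas} prove that
\begin{equation}\label{eq:old}
\E[L_{n+1}(\hat\lambda_w)]\le\alpha+\sum_{i=1}^n\frac{w_i}{N_w+1}\,\dtv(Z,Z^i).
\end{equation}

\subsection{Prefix distances and latent drift}

For a lag $\tau\ge0$, define the \emph{prefix distance}
\begin{equation}
d_i^{\tau}=\dtv\big((Z_{1:i-\tau-1},Z_i),\ (Z_{1:i-\tau-1},Z_{n+1})\big),\qquad d_i=d_i^0=\dtv(Z_{1:i},Z^i_{1:i}).
\end{equation}
Deleting coordinates cannot increase total variation, so $d_i^\tau\le d_i\le\dtv(Z,Z^i)$. By the tower property, all $d_i$ vanish if and only if $Z$ has martingale drift. For independent data, $d_i=\dtv(Z_i,Z_{n+1})$. Positive lags are needed only for the dependent noise in \S\ref{sec:ts}.

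A \emph{latent model} consists of random laws $\mu_1,\dots,\mu_{n+1}$ adapted to a filtration $(\G_t)$, and points $Z_t\sim\mu_t$ that are independent given $\G_{n+1}$. We call it a \emph{latent martingale} if $\E[\mu_{t+1}\mid\G_t]=\mu_t$. In that case every $Z_j$ with $j\ge i$ has law $\mu_i$ given $\G_i$ and $Z_{1:i-1}$, so $Z$ has martingale drift.

\section{Audited conformal risk control}

The bound \eqref{eq:old} does not hold with $d_i$ in place of $\dtv(Z,Z^i)$, so the rule itself has to change. The next result is proved in App.~\ref{app:fail}.

\begin{proposition}[\textbf{Weights alone fail}]\label{prop:fail}
Consider the miscoverage loss for real scores, with $\Lambda=[-\infty,\infty]$.
\begin{enumerate}
\item[(a)] If a rule never abstains, the supremum of its risk over sequences with martingale drift is $1$. This covers \eqref{eq:nonx} whenever $N_w+1\ge1/\alpha$, even with weights chosen from the data.
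\item[(b)] For fixed weights, the supremum of the risk of \eqref{eq:nonx} over latent martingales is at least $\min\{2\alpha,1\}-o(1)$ as $N_w\to\infty$.
\end{enumerate}
\end{proposition}

Under martingale drift, $L_i(\lambda)$ is an unbiased substitute for $L_{n+1}(\lambda)$ provided that $\lambda$ was chosen \emph{before} time $i$. The threshold \eqref{eq:nonx} is chosen after all the data. We therefore fix a rough threshold early, estimate its risk on the bulk of the data, and use the newest points only to estimate the small difference in risk between the rough and final thresholds.

Split $\{1,\dots,n\}$ into consecutive blocks $I_0,I_1,I_2$, from oldest to newest. Choose weights $v_i\ge0$ that sum to one within each block and vanish on the last $\tau$ indices of $I_0$ and of $I_1$. Put
\[
\hat R_j=\sum_{i\in I_j}v_iL_i,\qquad \pi_1=(\tau+1)\max_{i\in I_1}v_i,\qquad \pi_2=(\tau+1)\max_{i\in I_1\cup I_2}v_i .
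\]
Given margins $b,\delta\ge0$, \textbf{audited CRC} has three steps.
\begin{enumerate}
\item \textbf{Anchor.} Let $\lambda_1=\inf\{\lambda:\hat R_0(\lambda)\le\alpha-b\}$.
\item \textbf{Candidate.} Let $\tilde\lambda=\inf\{\lambda:\hat R_1(\lambda)\le\alpha-\delta\}$ and $\lambda_2=\min\{\lambda_1,\tilde\lambda\}$.
\item \textbf{Audit.} Compute
\[
T_1=\hat R_1(\lambda_1)+\pi_1,\qquad T_2=\hat R_1(\lambda_1)+\big[\hat R_2(\lambda_2)-\hat R_2(\lambda_1)\big]+\pi_2 ,
\]
so that $T_1\le T_2$. Return $\hat\lambda=\lambda_2$ if $T_2\le\alpha$, return $\hat\lambda=\lambda_1$ if $T_1\le\alpha<T_2$, and abstain otherwise.
\end{enumerate}
The candidate is essentially non-X CRC on the middle block. By Proposition~\ref{prop:fail}(a), the option to abstain cannot be removed.

\subsection{Formal guarantees}

The argument splits the test loss into pieces and charges each piece to a calibration point that had not yet been seen when the piece was chosen. The following lemma and theorem are proved in App.~\ref{app:valid}.

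\begin{lemma}\label{lem:charge}
For $i$ in a set $I\subseteq\{1,\dots,n\}$, let $g_i(z)\in[0,v_i]$ be a measurable function of $z$ and $Z_{1:i-\tau-1}$, where $v_i$ is a constant. Suppose that, for every data sequence,
\[
\sum_{i\in I}g_i(Z_i)\le\alpha\qquad\text{and}\qquad L(\hat\lambda;z)\le\sum_{i\in I}g_i(z)\ \text{ for all }z .
\]
Then $\E[L_{n+1}(\hat\lambda)]\le\alpha+\sum_{i\in I}v_id_i^\tau$.
\end{lemma}

\begin{theorem}[\textbf{Risk control under martingale drift}]\label{thm:valid}
For any fixed blocks, weights, margins and lag, and for every law of $Z$, audited CRC satisfies
\begin{equation}\label{eq:new}
\E[L_{n+1}(\hat\lambda)]\le\alpha+\sum_{i\in I_1}v_id_i^\tau+\sum_{i\in I_2}v_id_i^\tau .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Under martingale drift, $\E[L_{n+1}(\hat\lambda)]\le\alpha$. With $\tau=0$, this stays true if the weights on each of $I_1$ and $I_2$ are arbitrary measurable functions of the data in earlier blocks.
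\item[(b)] If $\delta\ge\pi_1$, the bound \eqref{eq:old} also holds for $\hat\lambda$, with $w_i=v_i/\max_{k\in I_1}v_k$ on $I_1$ and $w_i=0$ elsewhere.
\end{enumerate}
\end{theorem}

By part (a), a forgetting factor can be learned from past labels, or simply be wrong, without harming validity. If the sequence continues with martingale drift, the frozen threshold $\hat\lambda$ also has risk at most $\alpha$ at every later time, because all future points have the same law given $Z_{1:n}$.

\subsection{What the audit costs}

A rule that always abstains would also satisfy \eqref{eq:new}, so we need to show that the audit passes when it should. Start from weights $w_i\in[0,1]$ for non-X CRC and a small number $h\ge N_w^{-1/2}$. The \emph{default tuning at scale $h$} is the following. Let $I_0$ be the shortest prefix, and $I_2$ the shortest suffix, of total weight at least $h^{2/5}N_w$. Let $v$ be $w$ normalized within each block, and set
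\[
\tau=0,\qquad b=h^{4/5}\log(1/h),\qquad \delta=h^{6/5}\log^2(1/h).
\]

\begin{theorem}[\textbf{The audit is free to first order}]\label{thm:free}
Let the $Z_i$ be independent, with risk curves $R_i(\lambda)=\E[L_i(\lambda)]$. Assume that $R=R_{n+1}$ is continuous, that $R(\lmin)\ge\alpha+\sqrt h$, and that
\begin{equation}\label{eq:mild}
\Big|\sqrt{R_i(\lambda)-R_i(\lambda')}-\sqrt{R(\lambda)-R(\lambda')}\Big|\le h\qquad\text{for all $i$ and all }\lambda\le\lambda'.
\end{equation}
Use the default tuning. If $h$ is below a constant that depends only on $\alpha$, then with probability at least $1-h^{10}$ we have $T_2\le\alpha$ and
\begin{equation}\label{eq:close}
|R(\hat\lambda)-R(\hat\lambda_w)|\le2\delta .
\end{equation}
On the same event, every $\lambda^\circ$ with $|R(\lambda^\circ)-\alpha|\le b$ satisfies
\begin{equation}\label{eq:linear}
\big|R(\hat\lambda)-\alpha-\big(R(\lambda^\circ)-\hat R_w(\lambda^\circ)\big)\big|\le2\delta .
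\end{equation}
\end{theorem}

See App.~\ref{app:free} for the proof. By the triangle inequality in $L^2$, condition \eqref{eq:mild} holds when the densities $p_i$ of the points satisfy $\|\sqrt{p_i}-\sqrt{p_{n+1}}\|_2\le h$. In a latent model, the theorem applies conditionally on $\G_{n+1}$. For i.i.d.\ data and unit weights we can take $h=n^{-1/2}$. The two rules then differ in risk by $O(n^{-3/5}\log^2n)$, which is below the usual $n^{-1/2}$ fluctuation of CRC itself.

The coefficients in \eqref{eq:new} sum to two, while those in \eqref{eq:old} sum to about one. With unit weights, one unit is spread evenly over the sample and the other sits on a vanishing fraction of newest points. The next theorem, proved in App.~\ref{app:needed}, shows that both units are forced.

\begin{theorem}[\textbf{The penalty coefficients are optimal}]\label{thm:needed}
Consider the miscoverage loss for scores in $\Lambda=[0,1]$, and let $\hat q_n$ be the standard CRC threshold. Let $\hat\lambda_n$ be any rules such that
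\begin{enumerate}
\item[(i)] $n\,\E[(\hat\lambda_n-\hat q_n)^2]\to0$ for i.i.d.\ uniform scores;
\item[(ii)] $\E[L_{n+1}(\hat\lambda_n)]\le\alpha+\sum_{i=1}^nu_{n,i}d_i$ for every law of $Z$, with constants $u_{n,i}\ge0$.
\end{enumerate}
Then $\liminf_n\sum_iu_{n,i}\ge2$. If these sums are bounded, then for all $0\le x<y\le1$,
\begin{equation}\label{eq:profile}
\liminf_{n\to\infty}\sum_{xn<i\le yn}u_{n,i}\ge y-x\qquad\text{and}\qquad\liminf_{n\to\infty}\sum_{i>xn}u_{n,i}\ge1 .
\end{equation}
\end{theorem}

By Theorems~\ref{thm:valid} and~\ref{thm:free}, audited CRC with unit weights and $h=n^{-1/2}$ satisfies (i) and (ii) with $\sum_iu_{n,i}=2$.

\subsection{How to choose weights}

\citet{farinhas} motivate exponential weights by a maximum entropy heuristic. Under martingale drift, validity no longer depends on the weights, so they can be chosen for accuracy alone. We measure accuracy by how close the risk under the realized test law is to $\alpha$.

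Fix $\alpha'\in(\alpha,1]$. Let $\mathcal D_\sigma$ be the class of latent martingales with the following two properties. First, $\mu_{t+1}$ has a jointly measurable, $\G_{t+1}$-measurable density $r_t$ with respect to $\mu_t$, and for every $z$,
\[
\E[r_t(z)\mid\G_t]=1,\qquad |r_t(z)-1|\le\sigma\log(1/\sigma),\qquad \E\Big[\int(r_t-1)^2d\mu_t\ \Big|\ \G_t\Big]\le\sigma^2 .
\]
Second, the random risk curves $R_t(\lambda)=\int L(\lambda;z)\,\mu_t(dz)$ are continuous, with $R_t(\lmin)\ge\alpha'$. Thus $\sigma^2$ bounds the expected $\chi^2$-divergence per step, and no parametric form is imposed.

\begin{theorem}[\textbf{Minimax tracking}]\label{thm:minimax}
Let $\sigma\to0$ and $n\ge m:=\lceil\sigma^{-1}\log(1/\sigma)\rceil$. Run audited CRC on the last $m$ calibration points, with $w_i=(1-\sigma)^{n+1-i}$ and the default tuning at scale $h=\sigma^{9/20}$. Then
\[
\sup_{\mathcal D_\sigma}\ \E\big[(R_{n+1}(\hat\lambda)-\alpha)^2\big]\le(1+o(1))\,\alpha(1-\alpha)\,\sigma .
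\]
Conversely, for the miscoverage loss, every rule based on $Z_{1:n}$, valid or not, satisfies
\[
\sup_{\mathcal D_\sigma}\ \E\big[(R_{n+1}(\hat\lambda)-\alpha)^2\big]\ge(1-o(1))\,\alpha(1-\alpha)\,\sigma .
\]
\end{theorem}

The proof is in App.~\ref{app:minimax}. So the forgetting factor $1-\sigma$ is asymptotically optimal for drift of speed $\sigma$. If the true drift is much faster, the same rule loses accuracy, but it keeps its risk at or below $\alpha$.

\section{Examples}

We work out the guarantee for three kinds of data that motivated non-X CRC.

\subsection{Change points and drift in a time series}\label{sec:ts}

Let $(\mu_t)$ be any random laws adapted to $(\G_t)$. Let $Z_t=F(\mu_t,U_t)$, where $F$ is measurable and $F(\mu,U)\sim\mu$ for uniform $U$. The noise sequence $(U_t)$ has uniform marginals and is independent of $\G_{n+1}$, but it may be dependent over time. Let $\beta(\tau)$ be the largest total variation distance between the law of $(U_{1:k},U_j)$ and the product of its two marginals, over $j>k+\tau$.

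\begin{corollary}[\textbf{Only predictable drift is charged}]\label{cor}
Audited CRC with lag $\tau$ satisfies
\[
\E[L_{n+1}(\hat\lambda)]\le\alpha+\sum_{i\in I_1\cup I_2}v_i\,\E\Big[\dtv\big(\mu_i,\ \E[\mu_{n+1}\mid\G_i]\big)\Big]+4\beta(\tau).
\]
\end{corollary}

\begin{proof}
In the two vectors that define $d_i^\tau$, replace $U_i$ and $U_{n+1}$, respectively, by a fresh uniform variable. Each law changes by at most $\beta(\tau)$. Now condition on $\G_i$ and $U_{1:i-\tau-1}$. This fixes the common prefix, and the last coordinates have laws $\mu_i$ and $\E[\mu_{n+1}\mid\G_i]$. Hence $d_i^\tau\le\E[\dtv(\mu_i,\E[\mu_{n+1}\mid\G_i])]+2\beta(\tau)$, and \eqref{eq:new} applies.
\end{proof}

The middle term is zero for any number of change points at which the new law equals the old one in conditional expectation. It is also zero for neutral Wright--Fisher drift of topic frequencies.

\subsection{A parameter that follows a random walk}

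In the same setting, let $\mu_t$ have density $p_{\theta_t}$, where $(\theta_t)$ is a real martingale whose steps have variance at most $s^2$. An example is a forecast error with a wandering mean. The laws $\mu_t$ need not form a martingale. Suppose that $\theta\mapsto p_\theta$ is twice continuously differentiable in $L^1$, with $\|\partial_\theta^2p_\theta\|_1\le K$. The linear term in Taylor's formula has conditional mean zero, so
\[
\E\big[\dtv\big(\mu_i,\E[\mu_{n+1}\mid\G_i]\big)\big]\le\tfrac K4\,\E[(\theta_{n+1}-\theta_i)^2]\le\tfrac K4\,(n+1-i)\,s^2 .
\]
The penalty is thus quadratic in the displacement, whereas $\dtv(\mu_i,\mu_{n+1})$ is in general linear in it.

\subsection{Question answering with users and domains}

The order of the points need not be temporal. \citet[\S4.3]{farinhas} suggest giving more weight to questions from closer users or domains. Suppose that each domain independently draws a law whose mean is the population law, that each user independently draws a law whose mean is the law of their domain, and that a user's questions are i.i.d.\ from that user's law.

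List one question from each other domain, then one from each other user in the test domain, and then the test user's past questions. Given the earlier questions, and the population, test-domain or test-user law respectively, each listed question has the same law as the test question. The list therefore has martingale drift. The risk is at most $\alpha$ for all weights, however different the users are.

\section{Related work}

Our starting point is the work of \citet{barber2023} and \citet{farinhas}. Exact guarantees beyond exchangeability are known when likelihood ratios are available \citep{tibshirani,prinster} and for two-level hierarchies \citep{lee,mallick}. For stationary time series, \citet{oliveira} and \citet{barberpan} bound the coverage loss through mixing or switch coefficients. \citet{cheng} use scores fitted on the preceding points, for exchangeable data or for independent data with a total variation penalty. Under unknown drift, \citet{han} and \citet{liang} obtain error or regret bounds that grow with the amount of drift. Online methods \citep{gibbs,feldman} control the loss averaged over time, rather than at a given test point. We know of no earlier rule that is valid in finite samples under all martingale drift and matches CRC on i.i.d.\ data.

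Several of our ingredients come from elsewhere. Definition~\ref{def:mart} is due to \citet{kallenberg} and \citet{berti}, and it underlies martingale posteriors \citep{fong}. Evaluating a decision on a point that arrives later is the principle of online-to-batch conversion \citep{cesa}. The discrepancy of \citet{kuznetsov} also compares conditional risks, but it conditions the test point on the whole sample and so does not vanish under martingale drift. Lemma~\ref{lem:charge} is a hedging argument in the style of \citet{shafer}. The statistic $T_2$ is a telescoping estimator, as in multilevel Monte Carlo \citep{giles} and prediction-powered inference \citep{ppi}. The optimality of exponential smoothing for a noisy random walk goes back to \citet{muth}, and \citet{jeong} derive asymptotically optimal weights for risk minimization under random shifts. Theorem~\ref{thm:minimax} shows that the optimal constant survives the requirement of exact validity.

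\section{Conclusions}

Unpredictable drift of any size is compatible with exact finite-sample risk control. A three-step audit of non-X CRC achieves this, costs nothing to first order under mild drift, and has asymptotically optimal penalty coefficients and tracking error.

The guarantee is an average over both the data and the drift. Deterministic trends and mean reversion are predictable, so they still incur a penalty. When the drift is much faster than the weights anticipate, the rule may abstain often. Our margins were chosen for the asymptotic analysis, and we have not run experiments. Since Theorem~\ref{thm:valid} holds for all margins, tuning them for moderate samples is a natural next step.

\appendix

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\paragraph{(a)} Fix an integer $M$. Let all $U_i$ and $V_{i,k}$ be independent and uniform on $\{0,\dots,M-1\}$. With addition modulo $M$, define strings of length $n$ by
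\[
S_i=(U_1+1,\dots,U_{i-1}+1,\ U_i,\ V_{i,i+1},\dots,V_{i,n})\quad(i\le n),\qquad S_{n+1}=(U_1+1,\dots,U_n+1).
\]
Given $S_{1:i-1}$, every $S_j$ with $j\ge i$ is uniform on the strings that begin with $(U_1+1,\dots,U_{i-1}+1)$. So $(S_i)$ has martingale drift. With probability at least $1-n/M$, no $U_i$ equals $M-1$. In that case $S_{n+1}$ is lexicographically larger than all of $S_1,\dots,S_n$.

Assign scores $s_1<s_2<\cdots$ to the strings in lexicographic order, recursively. Choose $s_k$ so large that, on each of the finitely many inputs in $\{s_1,\dots,s_{k-1}\}^n$, the rule's output is below $s_k$ with probability at least $1-1/M$. This is possible because the rule never returns $+\infty$. Let $Z_i$ be the score of $S_i$. Then $Z$ has martingale drift, and the risk is at least $1-(n+1)/M$. Let $M\to\infty$. Finally, if $N_w+1\ge1/\alpha$, then \eqref{eq:nonx} is at most $\max_{i\le n}Z_i$, so it never abstains.

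\paragraph{(b)} Fix $0<p<\min\{2\alpha,1\}$ and an integer $M$ with $p(M+1)/(2M)<\alpha$. Let $J_1=[1,2)$, and let $J_{i+1}$ be chosen uniformly among the $M$ equal subintervals of $J_i$. Then $\mu_i=(1-p)\,\mathrm{Unif}[0,1)+p\,\mathrm{Unif}(J_i)$ defines a latent martingale.

The indicator $B_i=\one\{Z_i\ge\min J_{i+1}\}$ depends only on the $i$th choice of subinterval and on the position of $Z_i$ relative to $J_i$. Hence the $B_i$ are independent, with mean $p(M+1)/(2M)$. By Chebyshev's inequality, $N_w^{-1}\sum_iw_iB_i\le\alpha-(1-\alpha)/N_w$ with probability $1-O(1/N_w)$. With probability $p$ we have $Z_{n+1}\in J_{n+1}$, which implies $\one\{Z_i\ge Z_{n+1}\}\le B_i$ for all $i$. When both events occur, $\hat\lambda_w<Z_{n+1}$. So the risk is at least $p-O(1/N_w)$. \qed

\section{Proofs of Lemma~\ref{lem:charge} and Theorem~\ref{thm:valid}}\label{app:valid}

\paragraph{The lemma.} The variables $g_i(Z_i)$ and $g_i(Z_{n+1})$ are the same $[0,v_i]$-valued function of the two vectors that define $d_i^\tau$. Their means therefore differ by at most $v_id_i^\tau$ \citep[Lemma 1]{farinhas}. Hence
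\[
\E[L_{n+1}(\hat\lambda)]\le\sum_{i\in I}\E[g_i(Z_{n+1})]\le\E\Big[\sum_{i\in I}g_i(Z_i)\Big]+\sum_{i\in I}v_id_i^\tau\le\alpha+\sum_{i\in I}v_id_i^\tau .
\]

\paragraph{The bound \eqref{eq:new}.} Let $I=I_1\cup I_2$ and $\lambda_0=\lmax$. For $j\in\{1,2\}$ and $i\in I_j$, define
\[
f_i(z)=v_i\big[L(\lambda_j;z)-L(\lambda_{j-1};z)\big],\qquad c_i=f_i(Z_i),\qquad
A_i=\one\Big\{\sum_{k\in I,\ k\le i-\tau-1}c_k+\pi_j\le\alpha\Big\},
\]
and let $g_i=A_if_i$. Since $\lambda_2\le\lambda_1\le\lambda_0$, we have $0\le f_i\le v_i$. The weights vanish on the last $\tau$ indices of $I_0$ and $I_1$, so the function $f_i$ is determined by $Z_{1:i-\tau-1}$. So is $A_i$, because $c_k$ depends only on $Z_{1:k}$. It remains to check the two inequalities of Lemma~\ref{lem:charge}.

If all $A_i$ are zero, the first one is trivial. Otherwise, let $i\in I_j$ be the last index with $A_i=1$. At most $\tau+1$ indices $k\in I$ satisfy $i-\tau\le k\le i$, and each has $c_k\le\pi_j/(\tau+1)$. Thus
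\[
\sum_{k\in I}g_k(Z_k)\le\sum_{k\in I,\ k\le i}c_k\le\sum_{k\in I,\ k\le i-\tau-1}c_k+\pi_j\le\alpha .
\]

For the second inequality, note that $T_1=\sum_{k\in I_1}c_k+\pi_1$ and $T_2=\sum_{k\in I}c_k+\pi_2$. Suppose that the rule returns $\lambda_j$ with $T_j\le\alpha$. Since $c_k\ge0$ and $\pi_1\le\pi_2$, we have $A_i=1$ throughout $I_1,\dots,I_j$. The weights sum to one in each block, so
\[
\sum_{i\in I}g_i(z)\ge\sum_{l=1}^j\big[L(\lambda_l;z)-L(\lambda_{l-1};z)\big]=L(\lambda_j;z).
\]
If the rule abstains, its loss is zero and the inequality is trivial. This proves \eqref{eq:new}.

\paragraph{Part (a).} Under martingale drift all prefix distances vanish. Suppose that $\tau=0$ and that the weights of each block depend on earlier blocks. Then $g_i$ is still determined by $Z_{1:i-1}$ and takes values in $[0,1]$, and both inequalities still hold. Lemma~\ref{lem:charge}, with all constants equal to $1$, gives risk at most $\alpha$.

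\paragraph{Part (b).} Here $\hat R_w=\hat R_1$ and $1/N_w\le\pi_1\le\delta$. Hence $\tilde\lambda\ge\hat\lambda_w$. If the rule does not abstain, then $T_1\le\alpha$, which gives $\lambda_1\ge\hat\lambda_w$. So $\hat\lambda\ge\hat\lambda_w$ in every case, and \eqref{eq:old} carries over by monotonicity of the loss. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Below, $C$ denotes an absolute constant. The $O(\cdot)$ and $o(\cdot)$ terms refer to $h\to0$ and are uniform over the loss, the weights and the laws.

\paragraph{Step 1: a uniform bound.} Let $u$ be a probability vector with $\max_iu_i\le\omega$, where $\omega\ge h^2$. Let $t\ge1$ and $\Delta=\sum_iu_iL_i-R$. We claim that, with probability at least $1-Ch^{-4}e^{-t}$,
\begin{equation}\label{eq:band}
|\Delta(\lambda)-\Delta(\lambda')|\le C\Big(\sqrt{\omega t\,|R(\lambda)-R(\lambda')|}+\omega t\Big)\qquad\text{for all }\lambda,\lambda'.
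\end{equation}
By continuity, there is a grid of at most $Ch^{-2}$ points, containing both ends of $\Lambda$, such that $R$ changes by at most $h^2$ between neighbours. For grid points $\lambda<\lambda'$, put $x=R(\lambda)-R(\lambda')$ and $F_i=L_i(\lambda)-L_i(\lambda')\in[0,1]$. By \eqref{eq:mild},
\[
|\E F_i-x|\le2h\sqrt x+h^2,\qquad \operatorname{Var}F_i\le\E F_i\le2x+2h^2 .
\]
Bernstein's inequality gives $|\sum_iu_i(F_i-\E F_i)|\le2\sqrt{\omega t(x+h^2)}+\omega t$ with probability at least $1-2e^{-t}$. Since $h^2\le\omega t$, a union bound proves \eqref{eq:band} on the grid. In particular, $\sum_iu_iL_i$ changes by at most $C\omega t$ between neighbours. By monotonicity, rounding any $\lambda$ to a neighbouring grid point changes $\Delta$ by at most $C\omega t$ and $R$ by at most $h^2$. The claim follows.

\paragraph{Step 2: the good event.} Put $\ell=\log(1/h)$ and $t=\ell^{3/2}$. For $j\in\{0,1,2,w\}$, let $\Delta_j=\hat R_j-R$. The fractions $\eta_0$ and $\eta_2$ of the total weight that lie in $I_0$ and $I_2$ belong to $[h^{2/5},h^{2/5}+h^2]$. For small $h$, all four weight vectors are therefore bounded by $\omega=h^{8/5}$, and \eqref{eq:band} holds for all four with probability at least $1-h^{10}$. We work on this event. Let $\mathcal N=\{\lambda:|R(\lambda)-\alpha|\le2b\}$. For each $j$:
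\begin{enumerate}
\item[(i)] $\sup_\Lambda|\Delta_j|=O(h^{4/5}\ell^{3/4})=o(b)$, because $\Delta_j(\lmax)=0$;
\item[(ii)] the oscillation of $\Delta_j$ on $\mathcal N$ is $O(\sqrt{\omega tb}+\omega t)=O(h^{6/5}\ell^{5/4})=o(\delta)$;
\item[(iii)] the jumps of $\hat R_j$ are $O(\omega t)=o(\delta)$, because $R$ is continuous.
\end{enumerate}
Also $\Delta_w-\Delta_1=\eta_0(\Delta_0-\Delta_1)+\eta_2(\Delta_2-\Delta_1)$, so (i) gives
\begin{equation}\label{eq:w1}
\sup_\Lambda|\Delta_w-\Delta_1|=O(h^{6/5}\ell^{3/4})=o(\delta).
\end{equation}

\paragraph{Step 3: the thresholds.} Take $h$ so small that $b<\alpha$. For $a\in[\alpha-b,\alpha]$, let $\lambda^*=\inf\{\lambda:\hat R_j(\lambda)\le a\}$. Right-continuity gives $\hat R_j(\lambda^*)\le a$. Since $\hat R_j(\lmin)\ge\alpha+\sqrt h-o(b)>a$, we have $\lambda^*>\lmin$, and the left limit of $\hat R_j$ at $\lambda^*$ is at least $a$. By (iii) and (i),
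\begin{equation}\label{eq:root}
R(\lambda^*)=a-\Delta_j(\lambda^*)+o(\delta)=a+o(b).
\end{equation}
Note that $\delta=o(b)$ and $1/N_w\le h^2=o(\delta)$. Hence $R(\lambda_1)=\alpha-b+o(b)$, while $R(\tilde\lambda)$ and $R(\hat\lambda_w)$ are both $\alpha+o(b)$. All three thresholds lie in $\mathcal N$. Moreover $\tilde\lambda<\lambda_1$, so $\lambda_2=\tilde\lambda$.

\paragraph{Step 4: conclusion.} By (ii) and $\pi_2\le\omega=o(\delta)$,
\[
T_2=\hat R_1(\lambda_2)+\big[\Delta_2(\lambda_2)-\Delta_2(\lambda_1)\big]-\big[\Delta_1(\lambda_2)-\Delta_1(\lambda_1)\big]+\pi_2\le\alpha-\delta+o(\delta)\le\alpha .
\]
Thus $\hat\lambda=\tilde\lambda$. For any $\lambda^\circ\in\mathcal N$, combining \eqref{eq:root}, (ii) and \eqref{eq:w1} gives
\[
R(\hat\lambda)=\alpha-\delta-\Delta_w(\lambda^\circ)+o(\delta),\qquad R(\hat\lambda_w)=\alpha-\Delta_w(\lambda^\circ)+o(\delta).
\]
These imply \eqref{eq:close} and \eqref{eq:linear}. \qed

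\section{Proof of Theorem~\ref{thm:needed}}\label{app:needed}

Let $q=1-\alpha$ and $\nu=\alpha(1-\alpha)$. For $|\theta|<\min\{\alpha,q\}$, let $P_\theta$ be the law with density
\begin{equation}\label{eq:tilt}
1-\theta/q\ \text{ on }[0,q],\qquad 1+\theta/\alpha\ \text{ on }(q,1].
\end{equation}
It gives mass $\alpha+\theta$ to $(q,1]$, and $\dtv(P_\theta,P_0)=|\theta|$.

Put $S_n=n^{-1/2}\sum_{i\le n}(\one\{Z_i>q\}-\alpha)$. The threshold $\hat q_n$ is the order statistic of rank $\lceil q(n+1)\rceil$. For i.i.d.\ uniform scores, $\sqrt n(\hat q_n-q)-S_n\to0$ in probability \citep{bahadur}. Both terms have bounded fourth moments, so the convergence also holds in $L^2$. By assumption (i),
\begin{equation}\label{eq:bah}
\sqrt n(\hat\lambda_n-q)-S_n\to0\quad\text{in }L^2(P_0^n).
\end{equation}

\paragraph{The first inequality in \eqref{eq:profile}.} Let $B=\{i:xn<i\le yn\}$ and $\theta=-n^{-1/2}$. Take independent points with $Z_i\sim P_\theta$ for $i\in B$, and with all others uniform, including the test point. Then $d_i=n^{-1/2}\one\{i\in B\}$. The likelihood ratio with respect to $P_0^n$ has second moment $(1+\theta^2/\nu)^{|B|}\le e^{1/\nu}$. By Cauchy--Schwarz, \eqref{eq:bah} holds in $L^1$ under the new law, where $\E S_n=-|B|/n$. The risk is therefore
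\[
\E[1-\hat\lambda_n]=\alpha+n^{-1/2}\big(y-x+o(1)\big).
\]
Assumption (ii) gives $\sum_{i\in B}u_{n,i}\ge y-x-o(1)$.

\paragraph{The second inequality.} Let the calibration scores be i.i.d.\ uniform. Fix $\varepsilon>0$ and put
\[
\psi=\one_{(0,\varepsilon]}-\one_{(-\varepsilon,0]},\qquad k(r)=\int_r^\infty\psi=(\varepsilon-|r|)_+ .
\]
Let $c_n$ be $\hat q_n$ clipped to $[\varepsilon/\sqrt n,\,1-\varepsilon/\sqrt n]$, and let $Y_n=\sqrt n(c_n-q)$. For large $n$, clipping moves $\hat q_n$ towards $q$, and it occurs with vanishing probability. So $Y_n-S_n\to0$ in $L^2$.

Given the calibration scores, let the test score have density $1+\psi(\sqrt n(z-c_n))$ on $[0,1]$. This moves mass from just below $c_n$ to just above it. By \eqref{eq:bah}, the risk is
\begin{equation}\label{eq:excess}
\E[1-\hat\lambda_n]+n^{-1/2}\,\E\big[k\big(\sqrt n(\hat\lambda_n-c_n)\big)\big]=\alpha+n^{-1/2}(\varepsilon+o(1)).
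\end{equation}
Given its past, each calibration score is uniform. Hence
\begin{equation}\label{eq:di}
\sqrt n\,d_i=\frac12\,\E\int_{\mathbb R}\big|\E[\psi(r-Y_n)\mid Z_{1:i-1}]\big|\,dr\le\varepsilon .
\end{equation}

We improve this for $i\le xn$. By Jensen's inequality, conditioning on $Z_{1:\lfloor xn\rfloor}$ instead can only increase the middle expression. The map $s\mapsto\psi(\cdot-s)$ is $4$-Lipschitz into $L^1$, so replacing $Y_n$ by $S_n$ costs $o(1)$. The first $\lfloor xn\rfloor$ terms of $S_n$ only translate the integrand. The sum of the other terms is independent of them. It converges in $1$-Wasserstein distance to $N(0,(1-x)\nu)$, whose density we call $\varphi$. Using the Lipschitz property again, and $\psi=-k'$, we get uniformly in $i\le xn$
\[
\sqrt n\,d_i\le\tfrac12\|\psi*\varphi\|_1+o(1)=\tfrac12\|k*\varphi'\|_1+o(1)\le\tfrac12\,\varepsilon^2\|\varphi'\|_1+o(1).
\]
Let $U=\sup_n\sum_iu_{n,i}<\infty$. Assumption (ii), together with \eqref{eq:excess} and \eqref{eq:di}, gives
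\[
\varepsilon\le\varepsilon\liminf_{n}\sum_{i>xn}u_{n,i}+\tfrac12\,U\varepsilon^2\|\varphi'\|_1 .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.

\paragraph{The total.} Both arguments apply along any subsequence on which $\sum_iu_{n,i}$ is bounded. Adding the bounds for $i\le xn$ and for $i>xn$ shows that the limit inferior along that subsequence is at least $x+1$. Let $x\to1$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

As before, $q=1-\alpha$ and $\nu=\alpha(1-\alpha)$.

\subsection{Upper bound}

Reindex so that $n=m$. Since $(1-\sigma)^m\le\sigma$, we have $N_w=(1+o(1))/\sigma$. In particular, $h\ge N_w^{-1/2}$ for small $\sigma$.

\paragraph{The drift is mild with high probability.} Let $\kappa=\sigma\log(1/\sigma)$, so that $m\kappa^2=O(\sigma\log^3(1/\sigma))$. Condition on $\G_1$. For each $z$, the density $M_t(z)=\prod_{s<t}r_s(z)$ of $\mu_t$ with respect to $\mu_1$ is a martingale with $|M_{t+1}-M_t|\le\kappa M_t$.

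Fix $p=60$. Taylor's formula gives $\E[r_t(z)^p\mid\G_t]\le1+C\kappa^2$. Hence $\|M_t(z)\|_p\le2$ for all $t\le m+1$, once $\sigma$ is small. The inequalities of Burkholder and Minkowski then give $\|M_t(z)-1\|_p\le C\kappa\sqrt m$. Let $\chi_t^2=\int(M_t-1)^2d\mu_1$. By Jensen's inequality, $\E[\chi_t^p]\le C(m\kappa^2)^{p/2}$. Therefore
\[
\PP\big(\max_t\chi_t>h/2\big)\le Cm\,(m\kappa^2/h^2)^{30}=O\big(\sigma^2\log^{91}(1/\sigma)\big)=o(\sigma).
\]
We have $\|\sqrt{M_t}-1\|_{L^2(\mu_1)}\le\chi_t$. So outside this event, condition \eqref{eq:mild} holds given $\G_{m+1}$.

Let $\lambda^\circ=\inf\{\lambda:R_1(\lambda)\le\alpha\}$, which is $\G_1$-measurable and satisfies $R_1(\lambda^\circ)=\alpha$. Condition \eqref{eq:mild} implies $|R_{m+1}(\lambda^\circ)-\alpha|\le2h\le b$. Put $D=R_{m+1}(\lambda^\circ)-\hat R_w(\lambda^\circ)$. We apply \eqref{eq:linear} conditionally on $\G_{m+1}$, and bound the error by $1$ on the exceptional events. Since $\delta=O(\sigma^{27/50}\log^2(1/\sigma))$, this gives
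\begin{equation}\label{eq:mse}
\|R_{m+1}(\hat\lambda)-\alpha\|_2\le\|D\|_2+2\delta+\big(o(\sigma)+h^{10}\big)^{1/2}=\|D\|_2+o(\sqrt\sigma).
\end{equation}

\paragraph{The linear term.} Write $f=L(\lambda^\circ;\cdot)$, $\rho_t=\int f\,d\mu_t$, $\bar w_t=w_t/N_w$ and $W_t=\sum_{i\le t}\bar w_i$. Then $(\rho_t)$ is a martingale with mean $\alpha$, and
\[
D=\sum_{t=1}^mW_t(\rho_{t+1}-\rho_t)-\sum_{t=1}^m\bar w_t\big(f(Z_t)-\rho_t\big).
\]
These $2m$ terms are orthogonal. Indeed, those in the first sum are martingale differences, and those in the second are independent and centred given $\G_{m+1}$.

Since $0\le f\le1$, we have $\E[\operatorname{Var}_{\mu_t}f]\le\E[\rho_t(1-\rho_t)]\le\nu$. Also $\rho_{t+1}-\rho_t=\int(f-\rho_t)(r_t-1)\,d\mu_t$, so Cauchy--Schwarz gives $\E[(\rho_{t+1}-\rho_t)^2]\le\sigma^2\nu$. Summing geometric series shows that $\sigma W_t\le\bar w_t$ and $\sum_t\bar w_t^2\le(1+o(1))\sigma/2$. Thus
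\[
\E[D^2]\le\nu\sum_{t=1}^m\big(\sigma^2W_t^2+\bar w_t^2\big)\le(1+o(1))\,\nu\sigma .
\]
With \eqref{eq:mse}, this proves the upper bound.

\subsection{Lower bound}

We use the family \eqref{eq:tilt}. Label the times $n+1-m,\dots,n+1$ by $s=0,\dots,m$, and let all earlier points be uniform. Fix $\varepsilon\in(0,1)$. Let $\theta_s=\gamma(\xi_1+\dots+\xi_s)$, where the $\xi_s$ are i.i.d.\ standard normal and $\gamma^2=(1-\varepsilon)\nu\sigma^2$.

\paragraph{A member of $\mathcal D_\sigma$.} Let $K=\log^{3/4}(1/\sigma)$. Define $\theta^*$ like $\theta$, but with steps $\gamma\xi_s\one\{|\xi_s|\le K\}$, and freeze it once $|\theta_s^*|>\sigma^{1/3}$. This is a martingale, and $P_\theta$ is affine in $\theta$, so $\mu_s=P_{\theta_s^*}$ defines a latent martingale. Its density ratios satisfy $|r_s-1|=O(\sigma K)$, and
\[
\int(r_s-1)^2d\mu_s=\frac{(\theta^*_{s+1}-\theta^*_s)^2}{(\alpha+\theta_s^*)(q-\theta_s^*)} .
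\]
The denominator is $\nu+o(1)$, so the model lies in $\mathcal D_\sigma$ for small $\sigma$.

\paragraph{Reduction to a smooth model.} Let $c=\min\{\alpha,q\}/4$. Fix a smooth function $\phi$ with $\phi(\theta)=\theta$ on $[-c,c]$, $|\phi|\le2c$ and $|\phi'|\le1$. In the \emph{smooth model}, the point at time $s$ has law $P_{\phi(\theta_s)}$.

Let $\mathcal E$ be the event that $|\xi_s|\le K$ and $|\theta_s|\le\sigma^{1/3}$ for all $s$. By Gaussian tail bounds, $\PP(\mathcal E^c)$ is smaller than every power of $\sigma$. On $\mathcal E$ we have $\theta_s^*=\theta_s=\phi(\theta_s)$, so the two models can be coupled to produce the same data there.

Given a rule, clip $\hat\lambda$ to $[0,1]$, which does not change its risk, and put $\hat\theta=\hat\lambda-q$. On $\mathcal E$,
\[
R_{n+1}(\hat\lambda)-\alpha=\theta_m-\zeta\,\hat\theta,
\]
where $\zeta=1+O(\sigma^{1/3})$ is one of the two density values in \eqref{eq:tilt}. It follows that, on $\mathcal E$,
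\[
|\hat\theta-\theta_m|\le(1+o(1))\,|R_{n+1}(\hat\lambda)-\alpha|+O(\sigma^{2/3}).
\]
Since $|\hat\theta|\le1$ and $\theta_m$ is Gaussian, the event $\mathcal E^c$ contributes $o(\sigma)$ to $\E[(\hat\theta-\theta_m)^2]$. It therefore suffices to prove that $\E[(\hat\theta-\theta_m)^2]\ge(1-\varepsilon-o(1))\nu\sigma$ in the smooth model.

\paragraph{The van Trees bound.} We follow the argument in \citet{gill}. Let $a_s=(1-\sigma)^{m-s}-(1-\sigma)^m$, so that $a_0=0$ and $a_m\to1$. Let $S$ be the derivative, in the direction $(a_1,\dots,a_m)$, of the log joint density of $(\theta_1,\dots,\theta_m)$ and the calibration data. Integration by parts gives $\E[S(\hat\theta-\theta_m)]=a_m$. The prior and likelihood parts of $S$ are orthogonal, so
\[
\E[S^2]=\frac1{\gamma^2}\sum_{s=1}^m(a_s-a_{s-1})^2+\sum_{s=1}^{m-1}a_s^2\,\E[J(\theta_s)],\qquad J=\frac{(\phi')^2}{(\alpha+\phi)(q-\phi)} .
\]
The function $J$ is bounded and continuous, with $J(0)=1/\nu$, and $m\gamma^2\to0$. Hence $\E[J(\theta_s)]=(1+o(1))/\nu$ uniformly in $s$. Moreover,
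\[
\sum_s(a_s-a_{s-1})^2\le\frac{\sigma}{2-\sigma},\qquad \sum_sa_s^2\le\frac1{\sigma(2-\sigma)} .
\]
So $\E[S^2]\le(1+o(1))/((1-\varepsilon)\nu\sigma)$. By Cauchy--Schwarz,
\[
\E[(\hat\theta-\theta_m)^2]\ge\frac{a_m^2}{\E[S^2]}\ge(1-\varepsilon-o(1))\,\nu\sigma .
\]
Since $\varepsilon$ was arbitrary, the proof is complete. \qed

\end{document}
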